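# Provable Limits on Training a ReLU Gate from Noisy and Poisoned Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmakar and Mukherjee analyzed two non-gradient algorithms for a ReLU gate whose labels an adversary may move by at most $\theta$. We determine how far such guarantees can be improved, allowing the labels to also carry Gaussian noise of standard deviation $\sigma\ge0$.

For inputs and weights in the unit ball, polynomially many samples suffice for squared error $O(\theta^2)$. We show that the best error attainable *efficiently* is instead of order $\theta^2+\theta\min(\sigma,1)$. A modified GLM-Tron attains this on every distribution. No efficient statistical query algorithm improves on it by more than logarithmic factors. If Learning With Errors is hard, no polynomial-time algorithm improves on it by a power of $\theta$.

We also find the statistical query cost of recovering the weights, up to constants in the exponent. Recovery takes polynomial time under noise alone or poisoning alone. Under both it can take superpolynomial time, even when $\sigma=o(\theta)$.

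## 1 Introduction

A single ReLU gate is the standard test of what can be proved about training neural nets on imperfect labels. With arbitrary labels even this problem is intractable [3], so one asks which restrictions on the labels make it easy.

Karmakar and Mukherjee [1] let an online adversary move each label by at most $\theta$. They show that the GLM-Tron [2] reaches squared error $O(\theta^2+\theta\|w_*\|)$ on any data in the unit ball (their Theorem 2.2). They also show that a variant of S.G.D., which updates only when the label exceeds $\theta$, approximately recovers the true weight $w_*$ under an eigenvalue condition (their Theorem 3.1). Their lower bound, in which the adversary imitates a second gate, accounts only for squared error of order $\theta^2$.

This leaves three questions. Is the much larger term $\theta\|w_*\|$ necessary? Does recovery survive measurement noise, which blurs the test $y>\theta$? Could gradient descent do as well without that test?

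We use the following model. Let $\mathbb B$ be the unit ball of $\mathbb R^n$ and $\mathcal D$ a distribution on $\mathbb B$. Write $f_w(x)=\max\{0,w^\top x\}$ and $f_*=f_{w_*}$, where $w_*\in\mathbb B$. Each round draws a fresh input $x\sim\mathcal D$, a coin $\alpha\sim\mathrm{Bernoulli}(\beta(x))$ and an independent $Z\sim\mathcal N(0,1)$. The learner receives $x$ and
$$y=f_*(x)+\sigma Z+\alpha\xi,\qquad|\xi|\le\theta\le1 .$$
The adversary chooses $\xi$ knowing $w_*$, $x$ and the past. It is **informed** if it also sees $Z$, so that it tampers with the measured label, and **blind** otherwise. At $\sigma=0$ both are the adversary of [1]. The learner knows $\theta$ and $\sigma$.

The *risk* of a predictor $g$ is $R(g)=\mathbb E_{x\sim\mathcal D}(g(x)-f_*(x))^2$. An input is *active* if $w_*^\top x>0$. We put $\bar\sigma=\min(\sigma,1)$, and $c,C$ denote positive absolute constants.

The attacks in our lower bounds produce i.i.d. examples. A statistical query (SQ) algorithm [4] of *complexity* $N$ adaptively asks for the means of at most $N$ functions $\phi(x,y)\in[-1,1]$, and receives each with error at most $1/N$. For $\sigma=0$ we also consider *degree-$k$* algorithms. Their queries are polynomials of degree at most $k$ in $y$, with arbitrary dependence on $x$, bounded by $1$ for $y\in[0,1]$. Degree one covers the GLM-Tron and gradient descent on the square loss of any architecture, when run with bounded, approximate population updates.

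### 1.1 A summary of the results

*Firstly,* we determine the optimal efficient risk against an informed adversary. Theorem 2.2 attains $O(\theta^2+\theta\bar\sigma)$. Theorem 2.3 shows that SQ complexity $N$ leaves risk $\Omega(\theta\bar\sigma/\log^5N)$. Theorem 2.4 extends the barrier to all polynomial-time algorithms under the Learning With Errors (LWE) assumption. Thus, at constant noise, the GLM-Tron's floor of order $\theta$ is computationally optimal, although the statistical limit is $\theta^2$.

*Secondly,* in Section 3 we determine the SQ cost of recovering $w_*$ to the accuracy promised in [1]. Let $\kappa$ bound the dimension and the condition parameters. Take the margin in the eigenvalue condition to be $6\theta$, and let $\rho\asymp(\sigma/\theta)^2\log\kappa$. For $\rho\ge C$, and below a cap of $\exp(cn^{1/4})$ on the cost, the results are as follows.

| | Best risk | Cost of recovery |
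|---|---|---|
| Unlimited computation | $\Theta(\theta^2)$ | $\kappa^{O(1)}$ samples |
| SQ, blind adversary | $\Theta(\theta^2)$ at polynomial cost | $\kappa^{\Theta(\log\rho)}$ |
| SQ, informed adversary | $\tilde\Theta(\theta^2+\theta\bar\sigma)$ at polynomial cost | $\kappa^{\Theta(\rho)}$ |

*Lastly,* we show that in the noiseless model of [1] the labels must be used nonlinearly. Efficient degree-one algorithms are stuck at risk $\tilde\Omega(\theta)$. There are also instances on which the algorithm of [1] converges linearly to $w_*$, while every algorithm of degree at most $c\log n$ needs complexity $\exp(cn^{1/4})$ to get within distance $1/2$.

The lower bounds share one mechanism. We hide the gate among rare false activations that are as large as the true ones. These exceed the adversary's budget, but we show that permitted perturbations can forge them.

### 1.2 Comparison to the existing literature

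The closest lower bounds concern Massart noise. Diakonikolas, Kane, Ren and Sun [6] prove a quasi-polynomial SQ bound for a ReLU, and [7] proves hardness for halfspaces under subexponential LWE. In both, a corruption is as large as the signal. Ours are uniformly smaller, by up to a polynomial factor, and our bounds are matched by algorithms.

Guo and Vijayaraghavan [5] show that degree-one algorithms cannot agnostically learn a biased ReLU under Gaussian inputs within a constant factor, while an algorithm that thresholds the labels can. For worst-case inputs we identify the order of such a gap. With noise, we extend it to all efficient algorithms.

The recovery algorithms of [8, 9] tolerate unbounded corruptions. They assume that the uncorrupted labels are noiseless and that every halfspace through the origin has mass. The SQ barrier of [10] concerns linear regression with unbounded contamination. Amortila, Cao and Krishnamurthy [11] give an inefficient estimator for uniformly misspecified regression, and ask about the computational side. Proposition 2.5 adapts their estimator and serves only as a statistical benchmark.

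Several ingredients have earlier sources.

- Shifting the residual and damping it by the current margin follow work on Massart halfspaces [12, 13].
- Labels defined by a sum of bits modulo an integer, followed by a polynomial feature map, appear in [6]. We make the modulus a random prime, as in fingerprinting [14].
- Turning LWE samples into periodic labels on continuous inputs follows [7, 15].
- Matching moments to make Gaussian mixtures close is classical; see [16].

## 2 Re-examining the noise floor of the GLM-Tron

Let $\Pi$ denote projection onto $\mathbb B$.

> **Algorithm 1: Tron with a response function $\Psi$**
>
> 1. Set $w_1=0$.
> 2. For $t=1,\dots,T$, receive $(x,y)$ and put $r=y-f_{w_t}(x)$ and $A=\max\{0,-w_t^\top x\}$. Update $w_{t+1}=\Pi\big(w_t+\eta\,\Psi(r,A)\,x\big)$.
> 3. Return $\hat w$ drawn uniformly from $w_1,\dots,w_T$.

In round $t$, write $D=f_*(x)-f_{w_t}(x)$ and $\delta=(w_*-w_t)^\top x$. Let $\bar\Psi$ be the mean of $\Psi(r,A)$ given $x$ and the past. The proofs for this section are in Appendix A.

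**Lemma 2.1.** *Let $\ell$ be a function and $b,V$ constants. Suppose that $\mathbb E\Psi^2\le V$ and $\bar\Psi\delta\ge\ell(D)-b$ in every round. Then $\eta=(VT)^{-1/2}$ gives*
$$\mathbb E\,\ell\big(f_*(x)-f_{\hat w}(x)\big)\le b+\sqrt{V/T}.$$

The choice $\Psi=r$ is a stochastic GLM-Tron. It satisfies $\bar\Psi\delta\ge D^2-2\theta$, which gives a floor of $2\theta$. Other responses do better.

**Theorem 2.2 (A lower floor on every distribution).** *Let $\theta>0$.*

***Case I: Informed adversary.*** *Let $S_A(r)=r|r|/(|r|+A)$, with $S_0(r)=r$. With $\Psi(r,A)=S_A(r-\theta)$,*
$$\mathbb E R(f_{\hat w})\le80\theta^2+16\,\theta\bar\sigma+4(3+\sigma)/\sqrt T .$$

***Case II: Blind adversary.*** *Let $H(r)=r^3-3\sigma^2r$. With $\Psi(r,A)=H(r-\theta)/(\theta^2+\theta A)$,*
$$\mathbb E R(f_{\hat w})\le80\theta^2+C(1+\sigma)^3/(\theta^2\sqrt T).$$

The term $\theta^2$ is unavoidable by the imitation argument of [1]: when $x\equiv1$, the weights $0$ and $\theta$ can produce identical data. The next two theorems address the other term. Both allow the output $g$ to be a function other than a ReLU.

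**Theorem 2.3 (The floor is optimal for SQ algorithms).** *Let $N$ be sufficiently large. Each statement below holds on some instance of dimension $O(\log^4N)$, for some valid answers to the queries, with probability at least $0.9$.*

***Case I: Informed adversary.*** *If $0<\theta\le c\bar\sigma/\log^4N$, any SQ algorithm of complexity $N$ outputs $g$ with $R(g)\ge c\,\theta\bar\sigma/\log^5N$.*

***Case II: No noise.*** *If $\sigma=0$ and $0<\theta\le c/\log^4N$, any degree-one algorithm of complexity $N$ outputs $g$ with $R(g)\ge c\,\theta/\log^5N$.*

**Assumption (LWE).** Fix any integer $d\ge1$, and let $q$ be the least prime at least $m^d$. Draw the entries of a secret $v\in\mathbb Z^m$, and an error $\varepsilon$ for each sample, independently from $\mathcal N(0,m)$ rounded to the nearest integer. No $\mathrm{poly}(m)$-time algorithm distinguishes, with constant advantage, samples $(a,\ a^\top v+\varepsilon\bmod q)$ with uniform $a\in\mathbb Z_q^m$ from uniform samples.

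This standard assumption follows from the quantum worst-case hardness of approximating lattice problems within polynomial factors [17, 18].

**Theorem 2.4 (The floor is optimal for all efficient algorithms).** *Assume LWE. Fix $\mu\in[0,1)$ and $\gamma>0$, and let $\sigma=\theta^\mu$. No $\mathrm{poly}(n,1/\theta)$-time algorithm outputs, with probability $2/3$ on every instance with an informed adversary, an efficiently computable $g$ with $R(g)\le\theta^{1+\gamma}\sigma$.*

**Proposition 2.5 (The statistical benchmark).** *Against an informed adversary, an inefficient estimator using $T$ samples satisfies*
$$\mathbb E\big(|f_{\hat w}(x)-f_*(x)|-2\theta\big)_+^2\le C(1+\sigma)/\sqrt T .$$
*In particular, its expected risk is at most $8\theta^2+C(1+\sigma)/\sqrt T$.*

**Remark 1.** **(a)** When $\theta$ exceeds the range in Theorem 2.3, the stated bound is already $O(\theta^2)$.

**(b)** At $\sigma=1$, risk $O(\theta^2)$ needs only $O(\theta^{-4})$ samples. By Theorem 2.3 it needs SQ complexity $\exp(\Omega(\theta^{-1/5}))$.

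**(c)** Our iterative algorithms can be run as SQ algorithms with polynomial overhead. Truncate the response at a level $B$ and query each coordinate of the mean update. The error in that mean is at most $V/B+B\sqrt n/N$, and it enters the proofs additively.

## 3 Recovering a ReLU gate from noisy labels under a data-poisoning attack

**Definition 1.** Fix a margin $\tau\ge6\theta$ and an accuracy $\epsilon\in(0,1]$. Put
$$\lambda=\lambda_{\min}\big(\mathbb E[\mathbf 1_{w_*^\top x>\tau}\,xx^\top]\big),\qquad\beta_1=\mathbb E\big[\beta(x)\mathbf 1_{w_*^\top x>0}\|x\|\big],\qquad M=\tau/\theta .$$
Let $\kappa\ge2$ be a known upper bound on $n$, $1/\lambda$, $1/\tau$, $1/\epsilon$ and $\sigma$. Put $\rho=(\sigma/\tau)^2\log\kappa$.

For $\sigma=0$ and margin $2\theta$, Theorem 3.1 of [1] gives mean squared parameter error of order $(\theta\beta_1/\lambda)^2$. We ask what the same guarantee costs in the presence of noise:
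$$\mathbb E\|w-w_*\|^2\le8(\theta\beta_1/\lambda)^2+\epsilon^2. \tag{1}$$

> **Algorithm 2: Training with a learned gate**
>
> 1. Run Algorithm 1 with the bounded response specified in Appendix B.1, obtaining $\hat w$.
> 2. Starting from $w=0$, on fresh samples, repeat $w\leftarrow\Pi\big(w+\eta\,\mathbf 1_{\hat w^\top x>\tau/2}\,(y-w^\top x)\,x\big)$. Return the last iterate.

**Theorem 3.1 (Recovery under noise and poisoning. Proof in Appendix B.1).** *Algorithm 2 achieves (1) with the following time and number of samples.*

***Case I: Informed adversary.*** $\kappa^{O(1+\rho)}$.

***Case II: Blind adversary.*** $\kappa^{O(1)}(1+k\sigma^2/\tau^2)^{O(k)}$, *where* $k=\lceil\log\kappa/\log M\rceil$.

*With unlimited computation, $\kappa^{O(1)}$ samples suffice in both cases.*

### 3.1 Near-optimality of Theorem 3.1

**Theorem 3.2 (Matching lower bounds. Proof in Appendix B.2).** *For infinitely many $n$ there are*

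- *a distribution on the unit sphere with $\mathbb E xx^\top=I/n$, known to the learner,*
- *a margin $\tau=\Theta(1/n)$, and*
- *a family of unit weights, each with $\lambda\ge n^{-3}$,*

*for which the following holds. Let $\kappa=n^3$, $\sigma\le\kappa$, $6\le M\le n^{1/40}$ and $n^{-1/40}\le\beta\le1$. Put*
$$k=\Big\lfloor\frac{\log n}{20\log(22M)}\Big\rfloor=\Theta\Big(\frac{\log\kappa}{\log M}\Big).$$
*Consider adversaries that attack only inactive inputs, with probability $\beta$ and magnitude at most $\theta=\tau/M$. Suppose an algorithm of complexity $N$ finds $w$ with $\|w-w_*\|\le1/2$, with probability at least $1/2$ on each such instance.*

***Case I: Informed adversary, SQ algorithm.*** *If $\rho\ge C$, then $N\ge\min\{\kappa^{c\rho},\ e^{cn^{1/4}}\}$.*

***Case II: Blind adversary, SQ algorithm.*** $N\ge\min\{(ck\sigma^2/\tau^2)^{k/2},\ e^{cn^{1/4}}\}$.

***Case III: No noise, degree-$k$ algorithm.*** $N\ge e^{cn^{1/4}}$.

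**Remark 2.** **(a)** Here $\beta_1=0$. By Markov's inequality, the bounds apply to any algorithm that achieves (1) with $\epsilon=1/4$.

**(b)** *Each corruption alone is harmless.* If $\sigma=0$, the test $y>\theta$ selects exactly the active inputs. The algorithm of [1], with step size and batch size one, then multiplies $\mathbb E\|w_t-w_*\|^2$ by at most $1-\lambda$ per step. If there is no attack, the proof of Theorem 3.1 with $\Psi=\operatorname{sign}(r)$ gives polynomial time.

**(c)** *Very little noise is needed.* For constant $M$, the SQ cost against either adversary is polynomial exactly when $\sigma=O(\theta/\sqrt{\log\kappa})$.

**(d)** *Very little poison is needed.* Case I holds with attack probability $n^{-1/40}$ and perturbations $n^{1/40}$ times smaller than every nonzero output of the gate.

## 4 Conclusion

Against an adversary that sees the measured label, the best efficient root-mean-square error for $\theta\le\sigma\le1$ is essentially the geometric mean $\sqrt{\theta\sigma}$. Thresholding the labels provably outperforms low-degree gradient methods. Its polynomial-time recovery guarantee cannot be extended, by any SQ algorithm, to noise much larger than $\theta/\sqrt{\log\kappa}$.

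The recovery lower bounds are proved for query algorithms only, and the low-degree bounds do not formally cover S.G.D. on individual samples. It would be interesting to base Theorem 3.2 on LWE, and to find the right power of $\log N$ in Theorem 2.3.

## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 2.1

Projection does not increase the distance to $w_*$, so
$$\mathbb E\|w_{t+1}-w_*\|^2\le\mathbb E\|w_t-w_*\|^2-2\eta\big(\mathbb E\ell(D)-b\big)+\eta^2V .$$
Sum over $t$ and use $\|w_1-w_*\|\le1$. The average of $\mathbb E\ell(D)-b$ is at most $1/(2\eta T)+\eta V/2=\sqrt{V/T}$. ∎

### A.2 Proof of Theorem 2.2

The ReLU is nondecreasing and 1-Lipschitz, and $\delta=D+A-\max\{0,-w_*^\top x\}$. Hence one of the following holds.

1. $\delta\le0$. Then $\delta\le D\le0$, and $A=0$ unless $D=0$.
2. $\delta>0$ and $D>4\theta$. Then $\delta=D+A$.
3. $\delta>0$ and $0\le D\le4\theta$. Then $\delta\le4\theta+A$.

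**Case I.** The function $\psi_A(d)=\mathbb E S_A(d+\sigma Z)$ is odd and nondecreasing. Since $S_A$ is nondecreasing and $\alpha\xi-\theta\in[-2\theta,0]$,
$$\psi_A(D-2\theta)\le\bar\Psi\le\psi_A(D). \tag{2}$$
The derivative $S_A'(r)=1-A^2/(|r|+A)^2$ is even and nondecreasing in $|r|$. By the symmetry of $Z$, for $d\ge0$,
$$\psi_A(d)=\tfrac12\,\mathbb E\int_{\sigma Z-d}^{\sigma Z+d}S_A'\ \ge\ \tfrac12\int_{-d}^dS_A'=S_A(d).$$
Moreover $S_A'\le1$ and $AS_A'(r)\le\min\{1,2|r|\}$. So on $[0,2\theta]$ we have $\psi_A'\le1$ and $A\psi_A'\le4\theta+2\bar\sigma$.

In the three situations, (2) now gives:

1. $\bar\Psi\delta\ge\psi_A(D)\delta\ge D^2$;
2. $\bar\Psi\delta\ge S_A(D/2)(D+A)\ge D^2/4$;
3. $\bar\Psi\delta\ge-(4\theta+A)\psi_A(2\theta)\ge-16\theta^2-4\theta\bar\sigma$.

Apply Lemma 2.1 with $\ell(D)=D^2/4$, $b=20\theta^2+4\theta\bar\sigma$ and $V=(3+\sigma)^2$.

**Case II.** We have $\mathbb E H(d+\sigma Z)=d^3$, and $Z$ is independent of $\alpha\xi$ given $x$ and the past. So (2) holds with $\psi_A(d)=d^3/(\theta^2+\theta A)$. In the three situations, $\bar\Psi\delta$ is respectively at least
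$$\frac{D^4}{\theta^2}\ge D^2-\theta^2,\qquad\frac{D^3(D+A)}{8\theta(\theta+A)}\ge\frac{D^2}2,\qquad-\frac{8\theta^2(4\theta+A)}{\theta+A}\ge-32\theta^2 .$$
Apply Lemma 2.1 with $\ell(D)=D^2/2$, $b=40\theta^2$ and $\sqrt V=C(1+\sigma)^3/\theta^2$. ∎

### A.3 A hard family of gates

Let $m$ be a large even integer and $n=1+\binom m2$. For uniform $z\in\{\pm1\}^m$, let $\mathcal U$ be the law of
$$x(z)=n^{-1/2}\big(1,(z_iz_j)_{i<j}\big).$$
Then $\|x\|=1$ and $\mathbb E xx^\top=I/n$. For $v\in\{\pm1\}^m$ and $h>0$, put $s=v^\top z$ and
$$w_v=\frac{h\sqrt n}{16}\big(16-m,\ (-2v_iv_j)_{i<j}\big),\qquad\text{so that}\qquad w_v^\top x(z)=h\Big(1-\frac{s^2}{16}\Big).$$
Let $h_0=\Theta(m^{-2})$ be the value of $h$ for which $\|w_v\|=1$. We always take $h\le h_0$, and write $f_v=f_{w_v}$.

Since $s$ is even, an input is active exactly when $s\in\{0,\pm2\}$. This has probability $\Theta(m^{-1/2})$, and the output is then $h$ or $3h/4$.

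**Lemma A.1.** *(a) With $\tau=h/2$, every $w_v$ has $\lambda\ge cm^{-5}$.*

*(b) There is an absolute $c_0>0$ such that, if $|v^\top v'|\le m/4$, then $\|w_v-w_{v'}\|>\|w_v\|$ and $\mathbb E_{\mathcal U}(f_v-f_{v'})^2\ge c_0h^2/\sqrt m$.*

*Proof.* (a) By flipping signs, assume $v=(1,\dots,1)$. Let $P(z)=a_0+\sum_{i<j}a_{ij}z_iz_j$ and $I=\mathbb E[P^2\mathbf 1_{\rm active}]$.

Fix $i<j$. With probability at least $c/\sqrt m$, the other coordinates sum to zero. The input is then active whatever $z_i,z_j$ are, and by Parseval's identity the mean of $P^2$ over $z_i,z_j$ is at least $a_{ij}^2$. Hence $a_{ij}^2\le C\sqrt m\,I$. Next,
$$a_0^2\,\mathbb P(\text{active})\le2I+2\sum_{i<j}a_{ij}^2\le Cm^{5/2}I .$$
So $\|a\|^2\le Cm^3I$, which gives $\lambda\ge c/(nm^3)$.

(b) The cosine of the angle between $w_v$ and $w_{v'}$ is
$$\frac{(m-16)^2+2((v^\top v')^2-m)}{(m-16)^2+2m(m-1)}\le\frac38+o(1)<\frac12 ,$$
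which proves the first claim.

Split $v^\top z=s_1+s_2$ over the coordinates where $v,v'$ agree and disagree, so that $v'^\top z=s_1-s_2$. These sums are independent, and each has at least $3m/8$ terms. Both gates are active only if $|s_1|,|s_2|\le2$, which has probability $O(1/m)$. So exactly one gate is active with probability $\Omega(m^{-1/2})$, and then $|f_v-f_{v'}|\ge3h/4$. ∎

We now add false activations by evaluating the gate modulo a hidden prime. Let $Q=m^{1/4}$. For each example, draw a fresh uniform prime $q\in(Q,2Q]$ and set
$$u=U_q(s)=\begin{cases}h&s\equiv0\pmod q,\\3h/4&s\equiv\pm2\pmod q,\\0&\text{otherwise.}\end{cases}$$
Let $P_v$ be the law of $(x,u)$. Let $P_0$ be the law obtained by replacing $s$ with an independent uniform residue modulo $q$. We write $P\phi$ for the mean of $\phi$ under $P$.

**Lemma A.2.** *(a) Under $P_v$, active inputs have $u=f_v(x)$, and inactive inputs have $\mathbb P(u\ne0\mid x)\le m^{-1/5}$.*

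*(b) If $|\phi|\le1$ and $v$ is uniform, then $\mathbb E_v(P_v\phi-P_0\phi)^2\le e^{-2\sqrt m/5}$.*

*Proof.* (a) The claim for active inputs holds because $q>4$. On an inactive input, $u\ne0$ requires $q$ to divide the nonzero integer $s(s^2-4)$. This integer has absolute value at most $Q^{12}$, so at most 12 of our primes divide it. By the prime number theorem there are at least $Q/(2\log Q)\ge12m^{1/5}$ primes to choose from.

(b) Fourier inversion on $\mathbb Z_q$ gives
$$\phi(x(z),U_q(s))=\sum_{a=0}^{q-1}\phi_{q,a}(z)\,e^{2\pi ias/q},$$
where $|\phi_{q,a}|\le1$ and $\phi_{q,a}$ does not depend on $v$. The term $a=0$ averages to $P_0\phi$.

For $a\ne0$, put $\omega=2\pi a/q$. Expanding $e^{i\omega s}=\prod_j(\cos\omega+iv_jz_j\sin\omega)$ gives
$$\mathbb E_z\big[\phi_{q,a}e^{i\omega s}\big]=\sum_{S\subseteq[m]}(\cos\omega)^{m-|S|}(i\sin\omega)^{|S|}\,\widehat{\phi_{q,a}}(S)\prod_{j\in S}v_j ,$$
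where the hat denotes Fourier–Walsh coefficients. As $q$ is an odd prime, $\omega$ is at distance at least $\pi/(2q)$ from $\frac\pi2\mathbb Z$. By Parseval's identity, the mean squared modulus of this sum over $v$ is at most $\cos^{2m}(\pi/2q)\le e^{-\sqrt m/2}$.

The triangle inequality in $L^2(v)$, over $a$ and $q$, now bounds the quantity in (b) by $4Q^2e^{-\sqrt m/2}\le e^{-2\sqrt m/5}$. ∎

Call a vector $w$ *good for $v$* if $\|w-w_v\|\le\|w_v\|/2$. Call a function $g$ *good for $v$* if $\mathbb E_{\mathcal U}(g-f_v)^2<c_0h^2/(4\sqrt m)$.

**Lemma A.3.** *Let $N\le e^{\sqrt m/10}$. Let $K$ be a randomized map on examples that does not depend on $v$, and on whose outputs all permitted queries are bounded by $1$. Suppose laws $\tilde P_v$ satisfy $|\tilde P_v\phi-(KP_v)\phi|\le1/(2N)$ for every permitted query. Then for each algorithm of complexity $N$ there are a $v$ and valid answers for $\tilde P_v$ under which its output is good for $v$ with probability $o(1)$ as $m\to\infty$.*

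*Proof.* Answer $(KP_0)\phi$ whenever this is valid, and answer truthfully otherwise. Fix the algorithm's coins, and consider the run in which every answer is $(KP_0)\phi$. Its queries and output do not depend on $v$.

Apply Lemma A.2(b) to each of these queries composed with $K$. By Markov's inequality and a union bound, this is the actual run for all but a fraction $4N^3e^{-2\sqrt m/5}=o(1)$ of the $v$.

If its output is good for some $v'$, then by Lemma A.1(b) it is good only for $v$ with $|v^\top v'|>m/4$. By Hoeffding's inequality these form a fraction at most $2e^{-m/32}$. Averaging over the coins and over $v$ finishes the proof. ∎

### A.4 Proof of Theorem 2.3

Let $m$ be the least even integer at least $100\log^2N$. Take $h=h_0\bar\sigma$ in Case I and $h=h_0$ in Case II. The hypothesis on $\theta$ ensures $2\theta\le h$. Put $p=\theta/(eh)$.

Define *$p$-thinning* as follows. An example with $u=0$ is kept. An example with $u\ne0$ is kept with probability $p$, and is otherwise replaced by $(0,0)$.

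The input distribution $\mathcal D_v$ of our instance is that of the thinned $P_v$, and the target is $w_v$. Since $\mathcal D_v\ge p\,\mathcal U$ as measures, any $g$ that is not good for $v$ has
$$R(g)\ge\frac{p\,c_0h^2}{4\sqrt m}\ge\frac{c\,\theta h}{\sqrt m}.$$
This is the claimed bound in both cases.

After thinning, active inputs still have $u=f_v(x)$. An inactive input whose label was nonzero with probability $p'\le1/2$ now has a nonzero label with probability
$$\frac{pp'}{1-p'+pp'}\le p. \tag{3}$$

**Case I.** Let $K$ thin the example and then add $\sigma Z$ to its label. On each inactive input the adversary uses Lemma C.1 with $\beta=1$, so that $L=1\ge h^2/\sigma^2$. The resulting law $\tilde P_v$ comes from a permitted attack. Its total variation distance from $KP_v$ is at most $\exp(-1/(8h_0^2))\le1/(4N)$. Apply Lemma A.3.

**Case II.** Let $K$ be the thinning alone. On an inactive input the adversary reports the conditional mean of the thinned label, which lies in $[0,ph]\subseteq[0,\theta]$. Every degree-one query has the same mean under this attack as under $KP_v$. Apply Lemma A.3. ∎

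### A.5 Proof of Theorem 2.4

Suppose such a learner exists. Fix an integer $B$ with $B\gamma\ge25$ and $B(1-\mu)\ge16$. Put
$$\theta=m^{-B},\qquad h=m^{-15}\sigma,\qquad p=\theta/(eh),$$
so that $\theta\le h/m$. We break LWE with $d=B+3$. At negligible cost in probability, assume $0<\|v\|_\infty\le m$ and condition each error on $|\varepsilon|\le m$. As usual, real numbers are represented to polynomially many bits.

**Making examples.** Choose $\omega$ uniformly from $\{m,\ m+\frac1{2m^2}\}$. Take a sample $(a,b)$, draw $j\in\{-m-1,\dots,m\}^m$ and $r\in[0,1)^m$ uniformly, and set
$$z=\frac1\omega\Big(j+\frac{a+r}q\Big).$$
Repeat with the same $\omega$ until $z\in[-1,1]^m$. Each trial succeeds with probability $(\omega/(m+1))^m\ge1/e$. The accepted $z$ is uniform on $[-1,1]^m$ and independent of $\omega$.

Let $\bar b\in[-\frac12,\frac12)$ represent $b/q$ modulo one, and let $F(t)=h\max\{0,1-m^{10}t^2\}$. Output
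$$x=\tfrac1{\sqrt2}\big(1,\ z\otimes z/m\big)\in\mathbb B,\qquad u=F(\bar b/\omega).$$
Apply $p$-thinning to these examples, add $\sigma Z$ to the labels, and run the learner for its allotted time to obtain $g$.

**LWE samples give a permitted attack.** Put $s=v^\top z$ and $w_*=\sqrt2h\,(1,-m^{11}v\otimes v)$. Then $w_*\in\mathbb B$, $f_*(x)=F(s)$ and $|s|\le m^2$. Moreover,
$$\bar b\equiv\omega s+\varepsilon'\pmod1,\qquad|\varepsilon'|=|\varepsilon-v^\top r|/q\le\theta .$$

Suppose $|s|\le1/(8m)$. Then $\bar b=\omega s+\varepsilon'$. As $F$ is 1-Lipschitz, $|u-f_*(x)|\le\theta$, which is a permitted perturbation.

Suppose instead that $|s|>1/(8m)$. Then $f_*(x)=0$, and $u\ne0$ requires $\omega s$ to be within $3m^{-4}$ of an integer. This cannot hold for both values of $\omega$, because the two products differ by $|s|/(2m^2)\in(\frac1{16m^3},\frac12]$. Hence $\mathbb P(u\ne0\mid x)\le1/2$ before thinning.

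By (3) and Lemma C.1, each example given to the learner is within total variation $\exp(-m^{30}/8)$ of one from a permitted informed attack. So with probability $2/3-o(1)$,
$$\mathbb E_z(g-f_*)^2\le\theta^{1+\gamma}\sigma/p=e\,\theta^\gamma m^{15}h^2\le m^{-9}h^2. \tag{4}$$

**The test.** On fresh unthinned examples, consider
$$J=\mathbb E\big[\mathbf 1_{g(x)\ge h/2}\,(\mathbf 1_{u\ne0}-\tfrac12)\big].$$
For uniform samples, $b$ is independent of $(z,\omega)$. Then $\mathbb P(u\ne0\mid z)\le4m^{-4}+1/q<1/2$, so $J\le0$.

For LWE samples, $s$ has a symmetric unimodal density supported in $[-m^2,m^2]$. Therefore
$$\mathbb P(f_*\ge3h/4)=\mathbb P(|s|\le m^{-5}/2)\ge m^{-7}/2 .$$
By (4), $|g-f_*|\le h/4$ outside a set of measure $16m^{-9}$. Outside that set, $f_*\ge3h/4$ implies $g\ge h/2$. In turn, $g\ge h/2$ implies $f_*\ge h/4>\theta$, and hence $u\ne0$. Thus $J\ge m^{-7}/4-24m^{-9}\ge m^{-7}/5$.

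Estimating $J$ from $m^{15}$ examples distinguishes the two cases with constant advantage in polynomial time. ∎

### A.6 Proof of Proposition 2.5

Let $\chi(d)=\operatorname{sign}(d)(|d|-2\theta)_+$. For $w,w'\in\mathbb B$, put $\chi_i=\chi(f_{w'}(x_i)-f_w(x_i))$ and
$$\Gamma(w,w')=\frac1T\sum_i\big[(y_i-f_w(x_i))\chi_i-\theta|\chi_i|\big].$$
Let $\hat w$ minimize $\max_{w'}\Gamma(w,w')$, and put
$$W=\sup_{w\in\mathbb B}\Big|\frac1T\sum_i\sigma Z_i\,\chi\big(f_w(x_i)-f_*(x_i)\big)\Big| .$$
Then $\Gamma(w_*,w')\le W$ for every $w'$. Consequently
$$W\ge\Gamma(\hat w,w_*)\ge\frac1T\sum_i\chi\big(f_*(x_i)-f_{\hat w}(x_i)\big)^2-W .$$

We use the contraction inequality [19, Theorem 4.12] in the following form. If $g_i$ is $L_i$-Lipschitz with $g_i(0)=0$, and the $\varepsilon_i$ are independent random signs, then
$$\mathbb E\sup_{w\in\mathbb B}\Big|\sum_i\varepsilon_i\,g_i\big((w-w_*)^\top x_i\big)\Big|\le4\Big(\sum_iL_i^2\Big)^{1/2}.$$
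Both $\chi(f_w(x_i)-f_*(x_i))$ and its square have this form, with $L_i\le2$. Conditioning on the $|Z_i|$ gives $\mathbb EW\le C\sigma/\sqrt T$. By symmetrization, the empirical and true means of $\chi^2$ differ, uniformly in $w$, by at most $C/\sqrt T$ in expectation. The claim follows. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 3.1

Put $\zeta=\epsilon^2/(16\kappa)$ and $\mathcal E=\{x:|f_{\hat w}(x)-f_*(x)|\ge\tau/2\}$. We first show that it suffices for the first stage to achieve
$$\mathbb E\,\mathcal D(\mathcal E)\le\zeta^2. \tag{5}$$

**The second stage.** By (5), $\mathcal D(\mathcal E)>\zeta$ with probability at most $\zeta$. That event contributes at most $4\zeta\le\epsilon^2/4$ to (1). Assume from now on that $\mathcal D(\mathcal E)\le\zeta$.

Outside $\mathcal E$, the test $\hat w^\top x>\tau/2$ accepts every input with $w_*^\top x>\tau$ and rejects every inactive input. Given the past, the mean update direction is therefore $\Sigma(w_*-w_t)+b_t$, where
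$$\Sigma=\mathbb E[\mathbf 1_{\hat w^\top x>\tau/2}\,xx^\top]\succeq(\lambda-\zeta)I\succeq\tfrac\lambda2I,\qquad\|b_t\|\le\bar b:=\theta\beta_1+2\zeta .$$
Let $X_t=\mathbb E\|w_t-w_*\|^2$ and $V=(3+\sigma)^2$. Then
$$X_{t+1}\le(1-\eta\lambda)X_t+2\eta\bar b\sqrt{X_t}+\eta^2V\le\Big(1-\frac{\eta\lambda}2\Big)X_t+\frac{2\eta\bar b^2}\lambda+\eta^2V .$$
Unrolling gives
$$X_{t+1}\le e^{-\eta\lambda t/2}+\frac{8\theta^2\beta_1^2}{\lambda^2}+\frac{32\zeta^2}{\lambda^2}+\frac{2\eta V}\lambda .$$
With $\eta=\epsilon^2/(8\kappa V)$ and $t=\kappa^{O(1)}$, the first, third and fourth terms are each at most $\epsilon^2/4$. This proves (1).

Since $\tau/2-2\theta\ge\tau/6$, Proposition 2.5 achieves (5) with $\kappa^{O(1)}$ samples. This proves the last claim of the theorem.

**The first stage.** Put $L=\log(32/(\tau\zeta^2))=O(\log\kappa)$. We will choose a response $\Psi(r)\in[-1,1]$ for which $\psi(t)=\mathbb E\Psi(t+\sigma Z)$ is odd and nondecreasing, and
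$$\psi(D-\theta)\le\bar\Psi\le\psi(D+\theta),\qquad\psi(\theta)\le4e^{-L}\psi(\tau/3). \tag{6}$$
We have $D\delta\ge0$, $|D|\le|\delta|\le2$ and $\tau/2-\theta\ge\tau/3$. So (6) implies
$$\bar\Psi\delta\ge\tfrac\tau2\,\psi(\tau/3)\,\mathbf 1_{|D|\ge\tau/2}-2\psi(\theta).$$
Lemma 2.1 then gives
$$\mathbb E\,\mathcal D(\mathcal E)\le\frac{\zeta^2}2+\frac2{\tau\,\psi(\tau/3)\sqrt T}.$$
Thus (5) holds with $T=\kappa^{O(1)}\psi(\tau/3)^{-2}$.

**Case I.** Put $d=\tau/6$. By adding independent Gaussian noise to the labels if necessary, assume $\sigma^2\ge d^2/L$. Let $Y=3d/2+2\sigma^2L/d$, and take
$$\Psi(r)=\mathbf 1_{r>Y}-\mathbf 1_{r<-Y}.$$
This response is nondecreasing, which gives the first part of (6).

Writing $\varphi$ for the density of $\sigma Z$, we have $\psi(t)=\int_{Y-t}^{Y+t}\varphi$. Since $Y\ge2d$,
$$\psi(\theta)\le2d\,\varphi(Y-d),\qquad\psi(\tau/3)\ge\tfrac d2\,\varphi(Y-3d/2).$$
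The ratio of these bounds is at most $4\exp(-d(Y-3d/2)/(2\sigma^2))=4e^{-L}$. Finally,
$$\psi(\tau/3)\ge c\,(d/\sigma)\exp(-2\sigma^2L^2/d^2)=\kappa^{-O(1+\rho)}.$$

**Case II.** Against a blind adversary, $\bar\Psi$ is an average of values $\psi(D+\alpha\xi)$. So the first part of (6) needs only $\psi$ to be monotone.

Let $k'=\lceil L/\log(M/2)\rceil=O(k)$ and $\gamma^2=(k'+1)\sigma^2+\tau^2$. Put $G_a(r)=\mathbb E\operatorname{sign}(r+\sqrt a\,Z)$, and take
$$\Psi=2^{-k'}\sum_{j=0}^{k'}\binom{k'}j\frac{(-1)^j}{\sqrt{j+1}}\;G_{\gamma^2/(j+1)-\sigma^2}.$$
All the variances are positive, and $|\Psi|\le1$. Adding the noise turns $G_a$ into $G_{a+\sigma^2}$. Differentiating and using the binomial theorem gives
$$\psi'(t)=\frac{2^{1-k'}}{\sqrt{2\pi}\,\gamma}\,e^{-t^2/2\gamma^2}\big(1-e^{-t^2/2\gamma^2}\big)^{k'}\ge0 .$$
For $0\le a\le\frac12$ we have $\frac34a\le1-e^{-a}\le a$. Integrating over $[0,\theta]$ and $[0,\tau/3]$, and using $M\ge6$, yields
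$$\frac{\psi(\theta)}{\psi(\tau/3)}\le e^{1/2}\Big(\frac43\Big)^{k'}\Big(\frac3M\Big)^{2k'+1}\le\Big(\frac2M\Big)^{k'}\le e^{-L},\qquad\psi(\tau/3)\ge\Big(\frac{c\tau}\gamma\Big)^{2k'+1}.$$
Since $C^{k'}=\kappa^{O(1)}$, this gives the stated cost. ∎

### B.2 Proof of Theorem 3.2

Use the family of Appendix A.3 with $\mathcal D=\mathcal U$, $h=h_0$ and $\tau=h/2$. By Lemma A.1, $\lambda\ge cm^{-5}\ge n^{-3}$. By Lemma A.2, the law of $u$ at an inactive input gives mass at most $p=m^{-1/5}$ to $(0,h]$. The adversary leaves active inputs alone.

Note that $n\le m^2$, so $p\le n^{-1/10}$ and $\sqrt m\ge n^{1/4}$. In each case we verify the hypothesis of Lemma A.3 for $N$ below the claimed bound.

**Case I.** Let $K$ add $\sigma Z$ to the label, and attack inactive inputs as in Lemma C.1. Here
$$L=\log\frac\beta{2Mp}\ge\log\frac{n^{1/20}}2\ge\frac{\log n}{25}.$$
The requirement $L\ge h^2/\sigma^2$ holds once $\rho\ge300$. The attacked law is within total variation $\exp(-\sigma^2L^2/(32\tau^2))\le\kappa^{-c\rho}$ of $KP_v$, as needed.

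**Cases II and III.** Our choice of $k$ gives $k\ge1$ and
$$4p(4eh/\theta)^k\le4n^{-1/10}(22M)^k\le4n^{-1/20}\le\beta ,$$
so Lemma C.2 applies. Let $K$ replace each zero label by a draw from the law $\nu$ of that lemma, and then add $\sigma Z$. On an inactive input, the adversary makes its perturbation follow the law $\pi$ of that lemma. This is a permitted blind attack.

For a query $\phi$ and a fixed input $x$, put $F(t)=\mathbb E\phi(x,t+\sigma Z)$. In Case III, $F$ is a polynomial of degree at most $k$, so the two query means coincide.

In Case II, $F^{(k+1)}(t)=\sigma^{-k-1}\,\mathbb E[\phi(x,t+\sigma Z)\,\mathrm{He}_{k+1}(Z)]$. The Hermite polynomial $\mathrm{He}_{k+1}(Z)$ has second moment $(k+1)!$. By Cauchy–Schwarz and Lemma C.2, the two query means differ by at most
$$\frac{(h/\sigma)^{k+1}}{\sqrt{(k+1)!}}\le\Big(\frac{4e\tau^2}{(k+1)\sigma^2}\Big)^{(k+1)/2}.$$
This is at most $1/(2N)$ whenever $1\le N\le(ck\sigma^2/\tau^2)^{k/2}$. ∎

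## Appendix C. Two ways of forging rare large labels

Throughout, $0<2\theta\le h$, and $\Lambda$ is a probability law on $[0,h]$ with $\Lambda((0,h])\le p$.

**Lemma C.1.** *Suppose $L:=\log\frac{\beta\theta}{ph}\ge h^2/\sigma^2$. An informed adversary with attack probability $\beta$ and magnitude $\theta$ can turn the label $\sigma Z$ into one whose law is within total variation $\exp(-\sigma^2L^2/(8h^2))$ of $\Lambda*\mathcal N(0,\sigma^2)$.*

*Proof.* Since $L>0$, we have $p<\beta$. Write $\Lambda=(1-\beta)\delta_0+\beta\Lambda'$, where $\Lambda'((0,h])\le p/\beta$. Let $\Phi$ and $\varphi$ be the distribution function and density of $\sigma Z$. Let $F$ be the distribution function of $\Lambda'*\mathcal N(0,\sigma^2)$. Then
$$\Phi(y)-\frac p\beta\int_{y-h}^y\varphi\ \le\ F(y)\ \le\ \Phi(y). \tag{7}$$
Applying $\mathsf T=F^{-1}\circ\Phi$ to the label whenever the coin allows would produce exactly $\Lambda*\mathcal N(0,\sigma^2)$. By (7), $\mathsf T(t)\ge t$. It remains to bound $\mathsf T(t)-t$ from above.

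Put $Y=\sigma^2L/h$, so that $Y\ge h\ge2\theta$. For $y\le Y$ and $0\le a\le a'\le h$,
$$\frac{\varphi(y-a')}{\varphi(y-a)}=\exp\frac{(a'-a)(2y-a-a')}{2\sigma^2}\le e^L .$$
Take $a'=ha/\theta$ and integrate over $a\in[0,\theta]$. This gives
$$\int_{y-h}^y\varphi\le\frac h\theta e^L\int_{y-\theta}^y\varphi=\frac\beta p\int_{y-\theta}^y\varphi .$$
By (7), $F(y)\ge\Phi(y-\theta)$ for all $y\le Y$. Equivalently, $\mathsf T(t)\le t+\theta$ for all $t\le Y-\theta$.

The adversary applies $\mathsf T$ when the coin allows and $\sigma Z\le Y/2$, and otherwise does nothing. This respects the budget. It differs from the exact construction with probability at most $\mathbb P(\sigma Z>Y/2)\le e^{-Y^2/(8\sigma^2)}$. ∎

**Lemma C.2.** *Let $k\ge1$ satisfy $4p(4eh/\theta)^k\le\beta\le1$. Put $t_i=i\theta/k$ for $0\le i\le k$, and*
$$\nu=(1-\tfrac\beta2)\,\delta_0+\tfrac\beta2\,\mathrm{Unif}\{t_0,\dots,t_k\}.$$
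*Let $\Lambda^\nu$ be the law obtained from $\Lambda$ by replacing the value $0$ with a draw from $\nu$. There is a probability law $\pi$ on $[0,\theta]$ with $\pi(\{0\})\ge1-\beta$ such that, for every smooth $F$,*
$$|\pi F-\Lambda^\nu F|\le\frac{h^{k+1}}{(k+1)!}\,\sup_{[0,h]}|F^{(k+1)}| .$$

*Proof.* Write $\Lambda=(1-p')\delta_0+p'\Lambda_+$, where $p'\le p$ and $\Lambda_+$ is a law on $(0,h]$. Then $\Lambda^\nu=(1-p')\nu+p'\Lambda_+$.

Let $l_0,\dots,l_k$ be the Lagrange basis polynomials for the nodes $t_i$. On $[0,h]$,
$$\sum_i|l_i|\le\sum_i\frac{(hk/\theta)^k}{i!\,(k-i)!}=\frac{(2hk/\theta)^k}{k!}\le\Big(\frac{2eh}\theta\Big)^k .$$
Define
$$\pi=(1-p')\nu+p'\sum_i(\Lambda_+l_i)\,\delta_{t_i}.$$
Its total mass is one, because $\sum_il_i=1$.

The uniform part of $(1-p')\nu$ gives each node mass at least $\beta/(4(k+1))\ge\beta/(4\cdot2^k)\ge p(2eh/\theta)^k$. This covers every negative term in the sum, so $\pi$ is a probability law. For the same reason, $\pi(\{0\})\ge(1-p')(1-\beta/2)\ge1-\beta$.

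Finally, $\Lambda^\nu F-\pi F=p'\,\Lambda_+\big(F-\sum_iF(t_i)\,l_i\big)$. The Lagrange remainder formula gives the stated bound. ∎
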